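\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}

\title{What MICo learns: Self-tuned discount factors and the absence of spurious limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterise the representations to which semi-gradient descent on the MICo loss can converge, when the reduced distance is parametrised as a squared Euclidean distance. The features are combinations of value functions at complex discount factors that the loss selects for itself. The update is in general not the gradient of any function, yet we prove that it has no spurious limits. For every finite Markov decision process and almost every initialisation, any limit has a Bellman error that tends to zero with the number $d$ of features, at a rate depending only on the horizon and the distribution shift. For two-valued rewards and $d\ge 1/(1-\gamma)$, the squared Bellman error is at most $(d+1)\gamma^d$, however far off-policy the data are. For reversible chains we also prove global convergence. An on-policy version of the exponential bound holds for arbitrary deep networks trained jointly with the temporal-difference loss.
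\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a large environment can only predict what its state representation allows it to express. Behavioural metrics offer a direct way of controlling this representation: the agent learns a distance between states and arranges its features to reproduce it. The MICo distance of \citet{castro21} made this practical in stochastic environments, since it can be learnt from independently sampled pairs of transitions.

The guarantees that accompany MICo concern an exact distance, with one number for each pair of states. An agent instead trains a small number of features, using a non-convex, bootstrapped loss on off-policy data. \citet{castro21} asked how useful MICo features are for policy evaluation, gave an empirical answer, and called for a theory of this direct form of representation shaping.

The aim of this work is to provide such a theory for the features at which training settles. We show that every equilibrium of the update is governed by an orthogonal matrix. This identifies the features as value functions, and gives an exact expression for the error of temporal-difference (TD) learning on top of them. We then prove that an equilibrium with many features and a large error must be unstable (Theorem~\ref{thm:main}). Results of this kind are usually obtained from the Hessian of an objective. Here there is no objective, and we use rational approximation and complex analysis in its place.

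\section{Background}\label{sec:background}

{\bf Reinforcement learning.} Fix a policy $\pi$ in a finite Markov decision process (MDP). It induces a transition matrix $P$ on a set $\cX$ of states, or of state-action pairs. Rewards are given by a non-constant function $r:\cX\to[0,1]$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The value function is $V^\pi=(I-\gamma P)^{-1}r$. Transitions are sampled as $x\sim\xi$, $x'\sim P_x$, where $\xi$ is any distribution of full support. The data are \emph{on-policy} if $\xi P=\xi$, and \emph{reversible} if $\xi(x)P(x,y)=\xi(y)P(y,x)$ for all $x,y$. Norms of functions are taken in $L^2(\xi)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\lambda_j$ is the $j$th largest eigenvalue.

Given features $\phi:\cX\to\R^d$, a \emph{TD fixed point} is a function $\hat V=\theta_0+\theta^\top\phi$ whose residual $\delta=r+\gamma P\hat V-\hat V$ is orthogonal to the constants and to every feature. Its squared \emph{Bellman error} is $\cE=\|\delta\|^2$. If $\mu^\pi=(1-\gamma)\mu(I-\gamma P)^{-1}$ is the occupancy of a start distribution $\mu$, then Cauchy--Schwarz gives
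\begin{equation}\label{eq:value}
\E_\mu|V^\pi-\hat V|\le H\sqrt{\chi\,\cE},\qquad \chi=\textstyle\sum_x\mu^\pi(x)^2/\xi(x).
\end{equation}

{\bf The MICo distance.} The MICo distance is the solution of $U^\pi(x,y)=|r_x-r_y|+\gamma\E[U^\pi(x',y')]$, where $x'\sim P_x$ and $y'\sim P_y$ are independent. Its reduced form is $\Pi U^\pi(x,y)=U^\pi(x,y)-\frac12U^\pi(x,x)-\frac12U^\pi(y,y)$.

Let $v_0<\dots<v_\ell$ be the values taken by $r$, and put $c_i=\sqrt{v_i-v_{i-1}}$ and $\rho_i=c_i\mathbf 1\{r\ge v_i\}$ for $1\le i\le\ell$. Then $r=v_0+c^\top\rho$, $\|c\|\le1$ and $|r_x-r_y|=\|\rho(x)-\rho(y)\|^2$. Unrolling the recursion gives
\[
\Pi U^\pi(x,y)=\sum_{t\ge0}\gamma^t\|P^t\rho(x)-P^t\rho(y)\|^2 .
\]
The reduced distance is thus a squared Hilbert distance, as shown by \citet{castro23}.

{\bf The MICo loss.} \citet{castro21} write their approximant as a self-distance term plus a scaled angle between features. Angles obey the triangle inequality and $\Pi U^\pi$ need not, so we use the squared distance:
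\[
U(x,y)=u(x)+u(y)+\|\phi(x)-\phi(y)\|^2 .
\]
With $\bar U$ a frozen copy of $U$, and the self-distance term fitted exactly, the loss is
\[
\cL_{\rm MICo}(\phi)=\min_{u:\cX\to\R}\E\big[(|r_x-r_y|+\gamma\bar U(x',y')-U(x,y))^2\big],
\]
where $(x,x')$ and $(y,y')$ are independent transitions.

{\bf Matrix notation.} Write $f^\circ=f-\E_\xi f$, and let $\cH\subset L^2(\xi)$ be the space of centred functions. We fix an orthonormal basis of $\cH$, so that adjoints are transposes. Let $\Phi$ and $R$ be the matrices with columns $\phi_i^\circ$ and $\rho_i^\circ$, so that $r^\circ=Rc$. Define $S:\cH\to\cH$ by $Sf=\sqrt\gamma\,(Pf)^\circ$.

Since $P$ preserves constants, $S^tf^\circ=\gamma^{t/2}(P^tf)^\circ$, and $S$ has spectral radius at most $\sqrt\gamma$. The function $P^t\rho_i$ takes values in $[0,c_i]$, so its variance is at most $c_i^2/4$. Hence, for every $\xi$,
\begin{equation}\label{eq:decay}
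\|S^tR\|_F^2\le\gamma^t/4 .
\end{equation}
The exact MICo kernel $K^\pi=\sum_{t\ge0}S^tR(S^tR)^\top$ therefore has trace at most $H/4$. It satisfies $K^\pi=RR^\top+SK^\pi S^\top$.

We measure distribution shift by $\kappa=\sum_{t\ge0}\|S^t\|$. Jensen's inequality gives $\|S^t\|^2\le\gamma^t\|\xi P^t/\xi\|_\infty$, so $\kappa\le2H\sup_t\|\xi P^t/\xi\|_\infty^{1/2}$. On-policy, $\|S\|\le\sqrt\gamma$ and $\kappa\le 2H$.

\section{Advantages and limitations of the existing theory}\label{sec:limits}

Much is known about the exact distance. It can be learnt by tabular TD updates \citep{castro21} and embedded in Euclidean space with low distortion \citep{castro23}. Features that solve its kernel equation stabilise least-squares policy evaluation \citep{pavse25}. These results leave three gaps.

(i) \textbf{Unknown features.} When $d<\operatorname{rank}K^\pi$, no features solve the equation. The targets are then computed from an approximation, so there is no reason for training to find the principal components of $K^\pi$.

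(ii) \textbf{Errors under bootstrapping.} Whatever the features fail to express is also missing from the next targets. Off-policy, this could sustain equilibria whose TD fixed points are very inaccurate, or do not exist.

(iii) \textbf{Lack of an objective.} Without reversibility, the Jacobian of the update need not be symmetric. A direction along which the loss initially falls does not then imply that an equilibrium is unstable.

\section{MICo representations}\label{sec:main}

We study the expected update for freely trainable features, with targets computed from the current features.

\begin{definition}
The \emph{MICo flow} on $\cH^d$ is
\[
\dot\Phi=G\Phi,\qquad G=RR^\top+S\Phi\Phi^\top S^\top-\Phi\Phi^\top .
\]
An \emph{equilibrium} satisfies $G\Phi=0$. It is \emph{stable} if the Jacobian $J$ of the flow there has no eigenvalue with positive real part, and has \emph{full rank} if $\operatorname{rank}\Phi=d$.
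\end{definition}

\begin{proposition}
Up to a rescaling of time, the MICo flow is semi-gradient descent on $\cL_{\rm MICo}$ in the geometry of $L^2(\xi)$.
\end{proposition}
\begin{proof}
Replacing the target by its expectation given $(x,y)$ changes the loss by a term free of $\phi$ and $u$. Up to a function of the form $g(x)+g(y)$, the residual is then
\[
-2\big[\rho(x)^\top\rho(y)+\gamma\,(P\bar\phi)(x)^\top(P\bar\phi)(y)-\phi(x)^\top\phi(y)\big].
\]
Minimising over $u$ centres this kernel in both arguments. The loss is therefore a constant plus $4\|RR^\top+S\bar\Phi\bar\Phi^\top S^\top-\Phi\Phi^\top\|_F^2$. Its gradient in $\Phi$, evaluated at $\bar\Phi=\Phi$, is $-16G\Phi$.
\end{proof}

This geometry corresponds to a table of features with step size proportional to $1/\xi(x)$ at $x$. Other step sizes, or a target network, leave the set of equilibria unchanged. We can now state the main result.

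\begin{theorem}[\textbf{No spurious limits}]\label{thm:main}
Every equilibrium has a unique TD fixed point. For Lebesgue-almost every initialisation, if the MICo flow converges, then its limit satisfies the following bounds.
\begin{enumerate}
\item[(a)] For every $P$ and $\xi$, if $r$ takes two values and $d\ge H$, then
\[\cE\le(d+1)\gamma^d .\]
\item[(b)] For every $P$, $\xi$ and $r$, with an absolute constant $c_0$,
\[\cE\le c_0\,\kappa^2H\,\frac{\log^{3/2}(2d)}{\sqrt d}.\]
\item[(c)] For on-policy data, $\cE\le|\cX|\,d\,H\,\gamma^{\lfloor(d-1)/\ell\rfloor}$.
\item[(d)] For reversible data, $\cE\le H\,4^{-\lfloor(d-1)/(\ell\lceil\log4H\rceil)\rfloor}$.
\end{enumerate}
For reversible data, moreover, the flow converges from every initialisation.
\end{theorem}

Part (a) covers goal-reaching tasks. By \eqref{eq:value}, $O(H\log(\chi H/\varepsilon))$ features then give value error $\varepsilon$, so distribution shift costs only a logarithm. In part (d), the number of features needed is polylogarithmic in the horizon.

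No reward-independent representation, such as a set of eigenvectors of $P$, has a comparable guarantee. Take $\xi$ uniform and $r$ uniformly random in $\{0,1\}^\cX$. For fixed features, $(I-\gamma P)\hat V$ lies in a fixed space of dimension at most $d+1$, so the mean of $\cE$ is at least $\frac14(1-(d+1)/|\cX|)$.

\subsection{Addressing the limitations of the existing theory}

The analysis rests on the following lemma. It says that at an equilibrium, the next-state features and the rewards are an orthogonal transformation of the current features and $\ell$ discarded functions.

The flow commutes with rotations of feature space. When describing an equilibrium we may therefore rotate the features and delete zero columns, so that $\Sigma=\Phi^\top\Phi$ is invertible. Put $\Phi^+=\Sigma^{-1}\Phi^\top$, and define
\[
A=\Phi^+S\Phi,\qquad B=\Phi^+R,\qquad \nu=\|G\| .
\]

\begin{lemma}[\textbf{Orthogonal structure}]\label{lem:structure}
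At an equilibrium there are an orthogonal matrix $O=\left(\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right)$ and a matrix $Z\in\cH^\ell$ such that
\begin{equation}\label{eq:structure}
[\,S\Phi,\ R\,]=[\,\Phi,\ Z\,]\,O,\qquad \Phi^\top Z=0 .
\end{equation}
In particular $\|A\|\le1$. Moreover, $G=ZZ^\top$ and $\Phi\Phi^\top+G\preceq K^\pi$.
\end{lemma}
\begin{proof}
Multiplying $G\Phi=0$ on the right by $\Sigma^{-1}$ gives
\begin{equation}\label{eq:sylvester}
\Phi=S\Phi A^\top+RB^\top .
\end{equation}
Applying $\Phi^+$ gives $I=AA^\top+BB^\top$. The rows of $[A,B]$ are thus orthonormal, and we complete them to an orthogonal matrix $O$.

Set $Z=S\Phi C^\top+RD^\top$. Then $[\Phi,Z]=[S\Phi,R]O^\top$ and $\Phi^+Z=AC^\top+BD^\top=0$, which proves \eqref{eq:structure}. Multiplying each side of \eqref{eq:structure} on the right by its transpose gives $G=ZZ^\top$.

Finally, $K^\pi-\Phi\Phi^\top=G+S(K^\pi-\Phi\Phi^\top)S^\top$. Iterating gives $K^\pi-\Phi\Phi^\top=\sum_tS^tG(S^t)^\top\succeq G$.
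\end{proof}

\begin{corollary}\label{cor:td}
At an equilibrium the TD fixed point exists and is unique. It satisfies $\cE\le\nu$ and $\|\theta\|^2\le H$.
\end{corollary}
\begin{proof}
By \eqref{eq:structure}, the centred residual of any $\theta$ is
\[
\delta^\circ=Rc+\sqrt\gamma S\Phi\theta-\Phi\theta=\Phi(\sqrt\gamma A\theta+Bc-\theta)+Zw,\qquad w=\sqrt\gamma C\theta+Dc .
\]
This is orthogonal to $\Phi$ exactly when $\theta=(I-\sqrt\gamma A)^{-1}Bc$. The condition $\E_\xi\delta=0$ then determines $\theta_0$, and $\delta=Zw$. The matrix $O$ maps $(\sqrt\gamma\theta,c)$ to $(\theta,w)$, so $(1-\gamma)\|\theta\|^2+\|w\|^2=\|c\|^2\le1$. Since $\|Z\|^2=\nu$, both bounds follow.
\end{proof}

We now take points (i), (ii) and (iii) of Section~\ref{sec:limits} in turn.

\textbf{(i) The learnt features.} For a complex number $\beta$ with $|\beta|<1$ and a function $g:\R\to\mathbb C$, let $V_{\beta,g}=(I-\beta P)^{-1}g(r)$. This is the value function of the reward $g(r)$ at discount $\beta$.

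\begin{proposition}[\textbf{Self-tuned discount factors}]\label{prop:features}
At an equilibrium, let $a_j$ be the eigenvalues of $A$, and put $\beta_j=\sqrt\gamma\,a_j$, so that $|\beta_j|\le\sqrt\gamma$. If $A$ is diagonalisable, the complex span of the centred features has a basis of functions $V_{\beta_j,g_j}^\circ$. In general, every centred feature is a combination of such functions and their derivatives in $\beta$.
\end{proposition}
\begin{proof}
If $A^\top y=ay$, then \eqref{eq:sylvester} gives $\Phi y=(I-aS)^{-1}RB^\top y$, and $RB^\top y$ is a function of the reward. Along a Jordan chain $(A^\top-a)y_i=y_{i-1}$, the same equation gives
\[
\Phi y_i=(I-aS)^{-1}(RB^\top y_i+S\Phi y_{i-1}).
\]
Induction produces the operators $S^m(I-aS)^{-m-1}$, which are multiples of the derivatives of $(I-aS)^{-1}$ in $a$.
\end{proof}

MICo thus recovers multi-horizon value prediction \citep{fedus19}, but chooses the horizons itself. The features depend on a state only through the distributions of its future rewards. States that are bisimilar under $\pi$ therefore receive identical features at every equilibrium, for every $d$.

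\textbf{(ii) Accuracy of equilibria.} For two-valued rewards we can bound the error at \emph{every} full-rank equilibrium, whether or not it is stable.

\begin{proposition}[\textbf{Exponential accuracy}]\label{prop:binary}
Let $\ell=1$, and let $\Phi$ be a full-rank equilibrium. With $\Theta(z)=\det(zI-A)/\det(I-zA)$, the TD residual is
\[
\delta=\Theta(\sqrt\gamma)\,\Theta(S)\,r^\circ .
\]
If $d\ge H$, then $\nu\le(d+1)\gamma^d$.
\end{proposition}
\begin{proof}
Here $R$ and $Z$ are vectors. Let $q(z)=\det(I-zA)$, which has no zeros in $|z|<1$. Iterating \eqref{eq:sylvester} shows that the $j$th column of $\Phi$ is $f_j(S)R$, where $f(z)=(I-zA)^{-1}B$. Each $qf_j$ is a polynomial of degree less than $d$. These $d$ polynomials are linearly independent, because the columns of $\Phi$ are. Hence
\begin{equation}\label{eq:span}
\operatorname{span}\Phi=\{(p/q)(S)R:\ p\text{ a real polynomial},\ \deg p<d\}.
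\end{equation}

Next, $Z=h(S)R$ with $h(z)=D+zC(I-zA)^{-1}B$. The Schur complement formula, followed by multiplication on the left by $O^\top$, gives
\[
q(z)h(z)=\det\begin{pmatrix}I-zA&B\\-zC&D\end{pmatrix}
=\pm\det\begin{pmatrix}A^\top-zI&0\\B^\top&1\end{pmatrix}.
\]
So $h=\pm\Theta$. In Corollary~\ref{cor:td} we have $w=h(\sqrt\gamma)c$, which proves the formula for $\delta$.

The numerator of $\Theta$ is monic of degree $d$, and $Z$ is orthogonal to the space \eqref{eq:span}. Consequently
\begin{equation}\label{eq:extremal}
\|Z\|\le\|(p/q)(S)R\|\quad\text{for every real monic $p$ of degree $d$.}
\end{equation}
Fix $s\in(\gamma,1)$ and choose $p(z)=\det(zI-sA)$. On the circle $|z|=\sqrt s$ we have $|z-sa|=\sqrt s\,|1-\bar az|$ for every $a$. The eigenvalues of $A$ are closed under conjugation, so $|p/q|=s^{d/2}$ on this circle. By Parseval's identity, the Taylor coefficients $g_t$ of $p/q$ satisfy $\sum_t g_t^2s^t=s^d$. Using \eqref{eq:extremal}, \eqref{eq:decay} and Cauchy--Schwarz,
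\[
\nu=\|Z\|^2\le\Big(\sum_t|g_t|\frac{\gamma^{t/2}}{2}\Big)^2\le\frac{s^d}{4(1-\gamma/s)} .
\]
Take $s=\gamma(1+1/d)$, which is less than $1$ when $d\ge H$. Then $1-\gamma/s=1/(d+1)$ and $s^d\le4\gamma^d$, which gives the claim.
\end{proof}

\begin{remark}
Property \eqref{eq:extremal} has the form of the fixed-point condition of the Steiglitz--McBride method in system identification. \citet{regalia96} bounded the error at all stationary points of that method, in a setting where the counterpart of $S$ is a contraction. Off-policy, $\|S\|$ can be arbitrarily large, and the argument above uses only \eqref{eq:decay} in place of contractivity.
\end{remark}

\textbf{(iii) Instability of inaccurate equilibria.} Writing $E(\Delta)=\Delta\Phi^\top+\Phi\Delta^\top$, the Jacobian is
\begin{equation}\label{eq:jacobian}
J\Delta=G\Delta-\big(E(\Delta)-SE(\Delta)S^\top\big)\Phi .
\end{equation}

\begin{lemma}\label{lem:generic}
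For almost every initialisation, if the flow converges then its limit is a stable equilibrium. A stable equilibrium either has full rank or satisfies $\nu=0$.
\end{lemma}
\begin{proof}
We use a theorem of \citet{lee19}: for a $C^1$ map of $\R^m$ with everywhere invertible derivative, the points whose iterates converge to a fixed point with a derivative eigenvalue of modulus greater than $1$ form a null set. Multiply the vector field by a smooth, compactly supported function equal to $1$ on the ball of radius $n$, and apply the theorem to the time-one map. Convergent trajectories are bounded and their limits are equilibria, so a union over $n\in\mathbb N$ proves the first claim.

For the second, suppose that $\Phi y=0$ for some $y\ne0$, and that $\nu>0$. Since $G\succeq0$, it has an eigenvector $e$ with eigenvalue $\nu$. Then $E(ey^\top)=0$, so $J(ey^\top)=\nu\,ey^\top$.
\end{proof}

With more than two reward values, we also use the stability of full-rank equilibria. For each $y\in\R^d$, the perturbation $ey^\top$ is an eigenvector of the first term of \eqref{eq:jacobian}, with eigenvalue $\nu$. The remaining terms must suppress all $d$ of these directions, using features of total variance at most $H/4$. The next result shows that they can only do so when $\nu$ is small, however large the state space is.

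\begin{proposition}[\textbf{Stability forces accuracy}]\label{prop:general}
Every stable equilibrium satisfies $\nu\le c_0\kappa^2H\log^{3/2}(2d)/\sqrt d$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\subsection{On-policy and reversible data}

When $S$ is a contraction, the error can be compared directly with the spectrum of the exact kernel.

\begin{proposition}\label{prop:onpolicy}
For on-policy data, every stable equilibrium satisfies $\nu\le2|\cX|d\,\lambda_d(K^\pi)$. For reversible data it satisfies $\nu\le2\lambda_d(K^\pi)$, and every trajectory converges.
\end{proposition}
\begin{proof}
For the bounds we may assume $\nu>0$, so that $\Phi$ has full rank. By \eqref{eq:jacobian},
\begin{equation}\label{eq:form}
\begin{split}
\langle\Delta',(\nu-J)\Delta\rangle={}&\langle\Delta',(\nu-G)\Delta\rangle+\tfrac12\langle E(\Delta'),E(\Delta)\rangle\\
&-\tfrac12\langle E(\Delta'),SE(\Delta)S^\top\rangle .
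\end{split}
\end{equation}
Let $Q\succeq0$ be the symmetric operator defined by the first two terms. If $\langle\Delta,Q\Delta\rangle=0$, then $G\Delta=\nu\Delta$, which gives $\Delta^\top\Phi=0$. Also $E(\Delta)=0$, so $\Delta\Sigma=E(\Delta)\Phi=0$. Hence $Q$ is positive definite.

Let $e$ be a unit top eigenvector of $G$, and let $y$ be a unit eigenvector of $\Sigma$ for its least eigenvalue $\sigma$. Then $\langle ey^\top,Q(ey^\top)\rangle=\sigma$, and $\sigma\le\lambda_d(K^\pi)$ by Lemma~\ref{lem:structure}.

Since $\|S\|^2\le\gamma$, equation \eqref{eq:form} gives $\nu-J=Q^{1/2}(I-T)Q^{1/2}$ with $\|T\|\le\gamma$. For every $x$,
\[
2\langle x,(I-T)x\rangle-\|(I-T)x\|^2=\|x\|^2-\|Tx\|^2\ge0,
\]
so the symmetric part of $(I-T)^{-1}$ is at least $I/2$. Thus $\tr(\nu-J)^{-1}\ge\frac12\tr Q^{-1}\ge1/(2\sigma)$. By stability, every eigenvalue of $\nu-J$ has modulus at least $\nu$, so this trace is at most $|\cX|d/\nu$. The first bound follows.

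For reversible data, $S$ and $J$ are symmetric. Stability then gives
\[
\nu\le\langle ey^\top,(\nu-J)(ey^\top)\rangle\le(1+\gamma)\sigma .
\]
In this case the flow is the negative gradient flow of the coercive polynomial $\frac14\langle F,F-SFS\rangle$, where $F=\Phi\Phi^\top-K^\pi$. Its trajectories are bounded, and bounded trajectories of an analytic gradient flow converge \citep{loj84}.
\end{proof}

The following estimates are instances of standard bounds for Lyapunov equations \citep{penzl00,beckermann17}.

\begin{lemma}\label{lem:eig}
For every integer $j\ge0$ we have $\lambda_{j\ell+1}(K^\pi)\le\gamma^jH/4$. For reversible data and $m=\lceil\log4H\rceil$, we also have $\lambda_{jm\ell+1}(K^\pi)\le4^{-j}H/4$.
\end{lemma}
\begin{proof}
The first $j$ terms of the series for $K^\pi$ have total rank at most $j\ell$, and \eqref{eq:decay} bounds the rest.

For the second claim, let $b_a(z)=(z-a)/(1-az)$ with $a\in(-1,1)$. Expanding gives
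\[
(I-aS)K^\pi(I-aS)-(S-a)K^\pi(S-a)=(1-a^2)RR^\top ,
\]
so $K^\pi-b_a(S)K^\pi b_a(S)$ has rank at most $\ell$. By telescoping, if $b$ is a product of $k$ such factors, then $K^\pi-b(S)K^\pi b(S)$ has rank at most $k\ell$. Hence $\lambda_{k\ell+1}(K^\pi)\le\|b(S)\|^2H/4$.

The eigenvalues of $S$ have the form $\tanh x$ with $|x|\le\frac12\log4H$, and $b_{\tanh y}(\tanh x)=\tanh(x-y)$. Cover this range of $x$ by $m$ intervals of length $1$, and use each midpoint $y$ exactly $j$ times. Then $\|b(S)\|\le\tanh(1/2)^j\le2^{-j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Corollary~\ref{cor:td} it suffices to bound $\nu$. By Lemma~\ref{lem:generic} we may assume that the limit is stable and has full rank. Parts (a) and (b) are then Propositions~\ref{prop:binary} and~\ref{prop:general}. The remaining claims follow from Proposition~\ref{prop:onpolicy} and Lemma~\ref{lem:eig}.
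\end{proof}

\subsection{Attracting equilibria}

We next show that convergence does occur without reversibility, and that the number of features in part (a) has the right order. Call an equilibrium \emph{attracting} if all trajectories starting near it converge to a rotation of it.

The rotations of a full-rank equilibrium form a manifold of equilibria, with tangent space $\ker E=\{\Phi\Omega:\Omega^\top=-\Omega\}$. The principle of linearised stability for such manifolds \citep{pruss09} says that the equilibrium is attracting if all eigenvalues of $J$ on the quotient by this tangent space have negative real part.

\begin{proposition}\label{prop:exact}
For every $P$, $r$ and $\xi$, if $d=\operatorname{rank}K^\pi$, then every $\Phi$ with $\Phi\Phi^\top=K^\pi$ is attracting.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{example}
Let $\cX=\{0,1\}^n$ with $n>d$, let $\xi$ be uniform, and let $r_x=x_1$. Each transition deletes the first bit and appends a fair one. Then $\Phi=[R,SR,\dots,S^{d-1}R]$ is an equilibrium, with $Z=S^dR$ and $\nu=\gamma^d/4$. Its TD residual is $\gamma^d(x_{d+1}-\frac12)$, so $\cE=\gamma^{2d}/4$.

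This equilibrium is attracting. In the basis of parity functions, $S$ is a nilpotent shift, while $\Phi\Phi^\top$ and $G$ are diagonal, with entries $k_i$ and $g_i$. The quotient by $\ker E$ consists of the symmetric matrices $F$ supported where $k_i+k_j>0$, and $J$ acts on it by
\[
F_{ij}\mapsto(g_i+g_j-k_i-k_j)F_{ij}+(k_i+k_j)(SFS^\top)_{ij}.
\]
This map is triangular. Its diagonal is negative, because $k_i>0$ implies $g_i=0$ and $k_i>\nu$. Thus, for $\gamma\ge\frac12$ and small $\varepsilon$, guaranteeing $\cE\le\varepsilon$ in the setting of part (a) requires $\Omega(H\log(1/\varepsilon))$ features.
\end{example}

\section{The MICo loss in deep networks}

In practice the features come from a network, which is trained on the combined loss $(1-\alpha)\cL_{\rm TD}+\alpha\cL_{\rm MICo}$ with $\alpha\in(0,1)$. Let $\phi=L^\top\psi_\omega$, where $\psi_\omega$ is the last hidden layer of an arbitrary network and $L$ is a trainable matrix with $d$ columns. Let $\cL_{\rm TD}$ be the squared TD error of $\hat V=\theta_0+\theta^\top\phi$ against a frozen target.

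The two losses compete for the same $d$ features, and this could bias $\hat V$. We show that the bias is exponentially small in $d$, for every $\alpha$ and every width of the hidden layer.

\begin{theorem}\label{thm:deep}
Suppose the data are on-policy and $r$ takes two values. Consider any parameters at which the semi-gradient of the combined loss in $(L,\theta,\theta_0)$ vanishes and $\phi$ has invertible covariance. Let $\hat V_\psi$ be the TD fixed point for the entire hidden layer $\psi_\omega$. Then
\[
\|\hat V-\hat V_\psi\|\le\tfrac12H\gamma^{d/2}.
\]
\end{theorem}
\begin{proof}
Let $Q$ be the orthogonal projection onto the span of the centred hidden units. Put $Y=[QS\Phi,QR]$ and $x=(\sqrt\gamma\theta,c)$, so that $Q\delta=Yx-\Phi\theta$. For some $\eta>0$ depending on $\alpha$, stationarity says that $\E_\xi\delta=0$, $\Phi^\top\delta=0$ and
\begin{equation}\label{eq:joint}
(YY^\top-\Phi\Phi^\top)\Phi+\eta\,(Q\delta)\theta^\top=0 .
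\end{equation}

Let $O_1=\Phi^+Y$. Applying $\Phi^+$ to \eqref{eq:joint} gives $O_1O_1^\top=I$. Choose a unit vector $o\in\R^{d+1}$ in the kernel of $O_1$, and put $z=Yo$, which is orthogonal to $\Phi$. Since $O_1x=\theta$, we have $x=O_1^\top\theta+wo$ with $w^2=\|x\|^2-\|\theta\|^2\le1$. Equation \eqref{eq:joint} now reads
\[
\Phi-YO_1^\top=w\,zy^\top,\qquad y=\eta(\Sigma+\eta\theta\theta^\top)^{-1}\theta .
\]
Hence $Q\delta=w(1-y^\top\theta)z$. As $0\le y^\top\theta\le1$, this gives $\|Q\delta\|\le\|z\|$.

Write $\vol F=\det(F^\top F)^{1/2}$. This is unchanged by adding multiples of one column to the others, and by orthogonal transformations of the columns. Since $\|QS\|\le\sqrt\gamma$ and $\|R\|\le\frac12$,
\[
\|z\|\vol\Phi=\vol[\Phi,z]=\vol[YO_1^\top,Yo]=\vol Y\le\tfrac12\gamma^{d/2}\vol\Phi .
\]
Finally, $\hat V$ and $\hat V_\psi$ both have mean $H\,\E_\xi r$, and $\hat V_\psi-\hat V=(I-\sqrt\gamma QS)^{-1}Q\delta$. This inverse has norm at most $H$.
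\end{proof}

\section{Related Work}

Bisimulation metrics for MDPs originate with \citet{ferns04}. The closest works to this one are \citet{castro23} and \citet{pavse25}, who developed kernel forms of MICo. Their guarantees concern the exact kernel, its embeddings, or features that solve the kernel equation. The results here concern the equilibria of training, at widths where that equation may have no solution.

The features produced by other bootstrapped losses have been studied by \citet{lyle21}, \citet{tang23} and \citet{lelan23}. The last of these characterise the critical points of TD auxiliary tasks as invariant subspaces. They prove instability of the non-dominant ones for real diagonalisable $P$, uniform sampling and identity cumulants. Parts (a) and (b) of Theorem~\ref{thm:main} place no condition on $P$ and allow every sampling distribution of full support. \citet{ollivier18} showed that TD learning is a gradient method under reversibility, and \citet{ghosh20} studied Schur and Krylov bases as stable off-policy representations.

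Several of our tools come from systems theory. The matrix $K^\pi$ is a Gramian, and $O$ is the realisation of a lossless filter. Links between low-rank solutions of Lyapunov equations and rational Krylov spaces with self-consistent poles are known in model reduction \citep{gugercin08,benner14}. The reversible case of Proposition~\ref{prop:onpolicy} follows the usual Hessian argument for low-rank factorisation \citep{ge17}. Lemma~\ref{lem:det} combines the classical bound on regularised determinants \citep{simon05} with the idea behind the sensitivity integral of \citet{bode45}.

\section{Conclusion}

We have shown that MICo features are built from value functions at self-selected discount factors, and that training with sufficiently many features almost never converges to an inaccurate representation. This holds for arbitrary dynamics and off-policy data.

The results have limits. We prove global convergence only for reversible data, and Theorem~\ref{thm:main} says nothing about trajectories that cycle or diverge. Its dynamics are those of expected updates to tabular features, while Theorem~\ref{thm:deep} covers networks only at equilibrium. The policy is fixed throughout, and the angular parametrisation of \citet{castro21} is not covered. We do not expect the rate in part (b) to be optimal.

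{\bf Broader impact statement}

This work analyses an existing learning rule, and introduces no system or dataset.

\appendix

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}

The proof compares the Taylor coefficients of three log-determinants. One is explicit, and its coefficients grow linearly with $d$. Stability allows us to bound the other two by the following lemma, which does not involve the size of the matrices.

\begin{lemma}\label{lem:det}
Let $0<a<s_0$. Let $X(s)$ be a rational matrix function such that, on $\re s\ge a$, it has no poles, $I+X(s)$ is invertible, and
\[
\|X(s)\|_F\le\alpha/|s|,\qquad|\tr X(s)|\le\beta .
\]
Then for $k\ge1$, the $k$th Taylor coefficient of $\log\det(I+X(s))$ at $s_0$ has modulus at most
\[
(s_0-a)^{-k}\Big(\beta+\frac{\alpha^2}{a(s_0-a)}\Big).
\]
\end{lemma}
\begin{proof}
Let $h=\log\det(I+X)-\tr X$, using the branch on the half-plane that vanishes at infinity. Then $h$ is analytic and $h(s)=O(|s|^{-2})$. For every complex $\lambda$ we have $\log|1+\lambda|-\re\lambda\le|\lambda|^2/2$. Summing over the eigenvalues of $X$ and using Schur's inequality gives $\re h\le\|X\|_F^2/2$.

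Cauchy's theorem gives $\int_\R h(a+it)\,dt=0$. The positive and negative parts of $\re h$ on this line therefore have equal integrals, and
\[
\int_\R|\re h(a+it)|\,dt\le\int_\R\frac{\alpha^2}{a^2+t^2}\,dt=\frac{\pi\alpha^2}{a}.
\]
By the Schwarz integral formula, for $\re s>a$,
\[
h(s)=\frac1\pi\int_\R\frac{\re h(a+it)}{s-a-it}\,dt .
\]
So the $k$th coefficient of $h$ at $s_0$ has modulus at most $(\alpha^2/a)(s_0-a)^{-k-1}$. By Cauchy's estimate, that of $\tr X$ has modulus at most $\beta(s_0-a)^{-k}$.
\end{proof}

\subsection{Decomposing the Jacobian}

At a full-rank equilibrium, $\Phi^\top S^\top\Phi=A^\top\Sigma$. Hence \eqref{eq:jacobian} becomes $J=N-M-W$, where
\[
N\Delta=G\Delta,\qquad M\Delta=(\Delta-S\Delta A^\top)\Sigma,\qquad W\Delta=\Phi\Delta^\top\Phi-S\Phi\Delta^\top S^\top\Phi .
\]
We extend these operators complex-linearly. Their norms and traces refer to their action on matrices with the Frobenius inner product. We use two elementary facts.
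\begin{itemize}
\item The map $\Delta\mapsto F_1\Delta F_2$ has Frobenius norm $\|F_1\|_F\|F_2\|_F$ and trace $\tr F_1\tr F_2$.
\item The map $\Delta\mapsto F_1\Delta^\top F_2$ has Frobenius norm $\|F_1\|_F\|F_2\|_F$ and trace $\tr(F_1^\top F_2)$.
\end{itemize}
Put $\tau=H/4$. By Lemma~\ref{lem:structure}, $\Phi\Phi^\top+G=RR^\top+S\Phi\Phi^\top S^\top$ has trace at most $\tau$. So each of $\tr\Sigma$, $\tr G$ and $\|S\Phi\|_F^2$ is at most $\tau$. Note also that $1+\|S\|\le\kappa$.

{\bf The operator $M$.} For $\re s\ge0$, let $\Lambda=\Sigma(s+\Sigma)^{-1}$. Both $\Lambda$ and $A$ have norm at most $1$. Substitution gives a telescoping sum, which shows that $s+M$ is invertible, with
\begin{equation}\label{eq:resolvent}
(s+M)^{-1}\Delta=\sum_{t\ge0}S^t\Delta F_t,\qquad F_t=(s+\Sigma)^{-1}(A^\top\Lambda)^t .
\end{equation}
For $s\ne0$ we have $\|F_t\|\le1/|s|$, and so $\|(s+M)^{-1}\|\le\kappa/|s|$.

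Moreover, $M(s+M)^{-1}\Delta=\sum_tS^t\Delta F'_t$, where $F_0'=\Lambda$ and $F_t'=-sF_t$ for $t\ge1$. Each $F_t'$ is a matrix of norm at most $1$ multiplied by $\Lambda$. Since $\|\Lambda\|_F^2\le\|\Lambda\|_1\le\tau/|s|$, we obtain
\begin{equation}\label{eq:Fprime}
\|F_t'\|_F^2\le\tau/|s|,\qquad|\tr F_t'|\le\tau/|s| .
\end{equation}

{\bf The operator $W$.} Let $L$ act by left multiplication. By \eqref{eq:resolvent},
\[
LW(s+M)^{-1}\Delta=\sum_t\Big(L\Phi F_t^\top\,\Delta^\top\,(S^t)^\top\Phi-LS\Phi F_t^\top\,\Delta^\top\,(S^{t+1})^\top\Phi\Big).
\]
The Frobenius norm and the modulus of the trace of the $t$th term are both at most $\|L\|\,\|S^t\|(1+\|S\|)\tau/|s|$. Therefore
\begin{equation}\label{eq:W}
\max\big\{\|LW(s+M)^{-1}\|_F,\ |\tr LW(s+M)^{-1}|\big\}\le\|L\|\,\kappa^2\tau/|s| .
\end{equation}

\subsection{Comparing determinants}

Now let the equilibrium be stable. We may assume $\nu>0$, so that it has full rank by Lemma~\ref{lem:generic}. Put $\Gamma=\kappa^2\tau/\nu\ge1$, and define
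\begin{align*}
X_1(s)&=(W-N)(s+M)^{-1},\\
X_2(s)&=s(s-N)^{-1}W(s+M)^{-1}+N(s-N)^{-1}M(s+M)^{-1}.
\end{align*}
Direct multiplication gives
\begin{equation}\label{eq:factor}
(s-J)(s+M)^{-1}=I+X_1(s)=(I-N/s)\big(I+X_2(s)\big).
\end{equation}
By stability, $I+X_1$ is invertible on $\re s>0$. Hence $I+X_2$ is invertible on $\re s>\nu$. Fix $k\ge1$. We take log-determinants in \eqref{eq:factor}, and compare $k$th Taylor coefficients at $s_0=2\nu$.

{\bf The explicit factor.} Let $\nu_i\in[0,\nu]$ be the eigenvalues of $G$. The spectrum of $N$ consists of $d$ copies of each. The coefficient of $\log\det(I-N/s)$ therefore has modulus
\begin{equation}\label{eq:c0}
\frac dk\sum_i\big[(2\nu-\nu_i)^{-k}-(2\nu)^{-k}\big]\ge\frac{d}{2k}\,\nu^{-k},
\end{equation}
because every summand is non-negative and one $\nu_i$ equals $\nu$.

{\bf The factor $I+X_1$.} Take $a=\nu/2$. We have $\|N\|_F\le\sqrt d\,\tau$, and $|\tr N(s+M)^{-1}|\le d\kappa\tau/|s|$ by \eqref{eq:resolvent}. Together with \eqref{eq:W}, these show that Lemma~\ref{lem:det} applies with $\alpha=2\sqrt d\,\Gamma\nu$ and $\beta=4d\Gamma$. As $a(s_0-a)=3\nu^2/4$, the coefficient has modulus at most
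\begin{equation}\label{eq:c1}
10\,d\,\Gamma^2\,(2/3)^k\,\nu^{-k}.
\end{equation}

{\bf The factor $I+X_2$.} Take $a=\nu(k+2)/(k+1)$. On $\re s\ge a$ we have $|s-\nu_i|\ge|s|-\nu\ge|s|/(k+2)$. By \eqref{eq:W}, the first term of $X_2$ has Frobenius norm at most $(k+2)\Gamma\nu/|s|$, and its trace has modulus at most $(k+2)\Gamma$.

The second term is the map $\Delta\mapsto\sum_tG(s-G)^{-1}S^t\Delta F_t'$. Using \eqref{eq:Fprime}, $\|G\|_F^2\le\nu\tau$ and $|s|\ge\nu$, its Frobenius norm is at most
\[
\frac{(k+2)\sqrt{\nu\tau}}{|s|}\cdot\kappa\cdot\sqrt{\frac\tau\nu}\le\frac{(k+2)\Gamma\nu}{|s|}.
\]
Using $\|G\|_1\le\tau$, its trace has modulus at most $(k+2)\kappa\tau^2/\nu^2\le(k+2)\Gamma^2$.

Lemma~\ref{lem:det} thus applies with $\alpha=2(k+2)\Gamma\nu$ and $\beta=2(k+2)\Gamma^2$, neither of which involves $d$. We have $a(s_0-a)\ge3\nu^2/4$ and $(s_0-a)^{-k}=(1+1/k)^k\nu^{-k}$. The coefficient therefore has modulus at most
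\begin{equation}\label{eq:c2}
17\,(k+2)^2\,\Gamma^2\,\nu^{-k}.
\end{equation}

{\bf Combining the estimates.} By \eqref{eq:factor}, \eqref{eq:c0}, \eqref{eq:c1} and \eqref{eq:c2}, for every $k\ge1$,
\[
\frac d{2k}\le10\,d\,\Gamma^2(2/3)^k+17(k+2)^2\Gamma^2 .
\]
Choose the least $k\ge1$ with $40k\Gamma^2(2/3)^k\le1$, so that $k=O(\log2\Gamma)$. The first term on the right is then at most $d/(4k)$. Hence
\[
d\le68k(k+2)^2\Gamma^2\le c_1\Gamma^2\log^3(2\Gamma)
\]
for an absolute constant $c_1$. Either $\Gamma\ge d$, or this inequality gives $\Gamma^2\ge d/(c_1\log^3 2d)$. In both cases $1/\Gamma=O(\log^{3/2}(2d)/\sqrt d)$. Since $\nu=\kappa^2H/(4\Gamma)$, the proposition follows. \qed

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Here $G=0$, so $S\Phi=\Phi A$ by \eqref{eq:structure}, and $A$ has spectral radius at most $\sqrt\gamma$. In the notation of Appendix~\ref{app:general}, $J=-M-W$. The subspace $\mathcal T=\{\Phi\Omega:\Omega\in\R^{d\times d}\}$ is invariant under $M$ and contains the range of $W$. The eigenvalues of $J$ on the quotient by $\mathcal T$ are therefore eigenvalues of $-M$. They have negative real part by \eqref{eq:resolvent}.

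On $\mathcal T$ we have $J(\Phi\Omega)=-\Phi(Y-AYA^\top)\Sigma$, where $Y=\Omega+\Omega^\top$. Let $\mathcal D$ be the positive definite operator $F\mapsto F\Sigma+\Sigma F$. On the quotient of $\mathcal T$ by $\ker E$, the Jacobian acts by $Y\mapsto-\mathcal D(Y-AYA^\top)$. An eigenpair $(\lambda,Y)$ thus satisfies
\[
(\re\lambda)\,\langle Y,\mathcal D^{-1}Y\rangle=-\re\langle Y,\,Y-AYA^\top\rangle .
\]
Since $\|A\|\le1$, the right-hand side is non-positive, and it vanishes only if $Y=AYA^\top$. That would force $Y=0$, because $A^t\to0$. Hence $\re\lambda<0$, and the equilibrium is attracting. \qed

\end{document}
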